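# FINITE TESTS FOR SYMMETRIZED CONVEX DUALITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** McLinden showed that Peterson's symmetrized dual of a convex program projects onto the Lagrangian dual if an exact formula for the conjugate of the Lagrangian holds at every multiplier vector. For $m$ constraints in finite dimensions, with a point common to the domains, it is shown here that the formula need only be assumed at the origin and the $m$ unit vectors, and that no $m$ multipliers suffice in general. The sets of multipliers at which the formula can hold are determined completely. The reduction persists in locally convex spaces under a boundedness condition on the common domain; without it, no finite test works in Hilbert space. For a feasible problem of the general symmetrized model whose cone has dimension $n$, Kuhn-Tucker vectors exist under every linear perturbation of finite value as soon as this is true of all subprograms with at most $n+1$ blocks. The number $n+1$ is best possible. Neither result assumes a Slater condition or lower semicontinuity.

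## 1. Introduction

A convex program with $m$ inequality constraints can be dualized in two familiar ways. The Lagrangian dual has one variable per constraint, but each evaluation of its objective is a minimization. Peterson's dual [10] has more variables and is written directly in the conjugates of the data. It belongs to a larger, symmetrized model, in which both the primal and the dual have a sum of many terms as objective.

McLinden [9] proved two principal results about this model. The first is that it projects onto the Lagrangian model [9, Propositions 7, 8 and 14]. The hypothesis is that, for every multiplier vector $\eta\ge0$, the conjugate of $f_0+\sum\eta_if_i$ is the attained infimal convolution of the conjugates of its terms. The second is that, in finite dimensions, Kuhn-Tucker vectors exist under a Slater condition from which polyhedral data are exempt [9, Proposition 6].

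Peterson's dual has since been treated as a Fenchel-Lagrange dual by Boţ, Grad and Wanka [3], and the partially polyhedral Slater condition reappears for conic programs in [8]. For closed functions, work of Burachik and Jeyakumar [5] and of Boţ and Wanka [4] identifies the attained sum formula with closedness of the sum of the epigraphs of the conjugates. Borwein, Burachik and Yao [1] characterize the formula without attainment. These criteria are necessary and sufficient, but each treats one weighted family as a whole. In McLinden's setting they leave a continuum of conditions, each involving all the functions.

In this paper both features are removed. In finite dimensions, validity of the sum formula does not depend on positive weights. Consequently the projection theorem needs its hypothesis at only $m+1$ multipliers. The formula also obeys a Helly theorem: for functions on $R^n$ with a common point of finiteness, it passes from the subfamilies of at most $n+1$ members to the whole family. This gives an existence criterion for Kuhn-Tucker vectors whose hypothesis is strictly weaker than McLinden's. Both counts are sharp. These results are reductions, and the small tests that remain can be settled by any available criterion.

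The closest antecedent known to us is Levin's theorem [7] that a convex program in $R^n$ has the same value as a subprogram with at most $n$ constraints. It yields our bound $n+1$ when the objective is a single block. It works by discarding constraints, however, and the terms of a sum cannot be discarded. Our proofs borrow three ideas. Restriction to a flat containing the common domain comes from facial reduction [2]; Scott [15] uses it to obtain qualification-free sum formulas for the restricted functions. The repeated substitution in Lemma 2 adapts Rådström's cancellation argument [11]. The first step of Lemma 3 is Radon's partition argument.

Notation is fixed in §2, and §3 contains the facts about sums. The general model is treated in §4. The projection theorem, its converse and the Hilbert space counterexample occupy §5. In §6 the method is applied to the extremality conditions and to monotone operators.

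## 2. Notation and statement of the problems

All spaces are real, Hausdorff and locally convex, and are paired with their continuous duals. The indicator of a set $S$ is $\psi_S$, and $0f$ means $\psi_{\operatorname{dom}f}$. General background is in [12], [13].

Let $I,J$ be finite. Let $f_0$, $f_i$ ($i\in I$), $f_j$ ($j\in J$) be proper convex functions on spaces $X_0,X_i,X_j$, each having a continuous affine minorant. Let $P$ be a nonempty convex cone in the product of these spaces, and put $P^*=\{y\mid\langle x,y\rangle\ge0\ \forall x\in P\}$.

Define $\sigma_j(x_j,\xi)=\xi f_j(x_j/\xi)$ for $\xi>0$, and let $\sigma_j(\cdot,0)$ be the recession function of $f_j$. By [9, Proposition 2], $\sigma_j$ is convex, and $\sigma_j(x_j,\xi)\ge\langle x_j,y_j\rangle$ whenever $f_j^*(y_j)\le0$. The symmetrized pair is

$$\min\Big\{f_0(x_0)+\sum_J\sigma_j(x_j,\xi_j)\ \Big|\ f_i(x_i)\le0,\ \xi_j\ge0,\ x\in P\Big\},\tag{P}$$

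$$\max\Big\{-f_0^*(y_0)-\sum_I(\eta_if_i)^*(y_i)\ \Big|\ f_j^*(y_j)\le0,\ \eta_i\ge0,\ y\in P^*\Big\}.\tag{D}$$

In [9], $(\eta_if_i)^*$ is written $f_i^*\eta_i$, or $f_i^*0^+$ when $\eta_i=0$. Feasible points are required to have finite objective value. A *Kuhn-Tucker vector* is a dual feasible point whose value equals the primal optimal value.

When $J=\varnothing$ and $P$ is the diagonal, (P) is the ordinary program

$$\min\{f_0(x)\mid f_i(x)\le0,\ i\in I\}.\tag{P$_0$}$$

Put $L_\eta=f_0+\sum_I\eta_if_i$. The Lagrangian dual $(\mathrm D_0)$ maximizes $\inf L_\eta=-L_\eta^*(0)$ over $\eta\ge0$. Eliminating $y$ from (D) leads instead to $-S_\eta(0)$, where

$$S_\eta(v)=\inf\Big\{f_0^*(y_0)+\sum_I(\eta_if_i)^*(y_i)\ \Big|\ y_0+\sum_Iy_i=v\Big\}\ge L_\eta^*(v).$$

The projection identity of [9, Proposition 14] states that $S_\eta=L_\eta^*$ for all $\eta\ge0$. The hypothesis used there, labelled $(5.8^+)$, is that every $\eta\ge0$ satisfies

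$$S_\eta(v)=L_\eta^*(v),\ \text{with the infimum attained, for all }v.\tag{2.1}$$

## 3. Sums of convex functions: weights and subfamilies

For a function $h$ on a space $E$, let $\mathcal A(h)$ be the set of its continuous affine minorants. A *block* is a pair $(h,A)$, where $h$ is proper convex and $A$ is a nonempty convex subset of $\mathcal A(h)$ that is stable under subtraction of nonnegative constants. When $A$ is not mentioned, it is $\mathcal A(h)$.

Consider a finite family of blocks $(h_k,A_k)$, $k\in N$. Write $C_T=\bigcap_{k\in T}\operatorname{dom}h_k$ and $C=C_N$. For $\delta\ge0$, call the family *$\delta$-exact* if

$$\mathcal A\Big(\sum h_k\Big)-\delta\subset\sum A_k,$$

and *exact* if this holds with $\delta=0$. The function $\langle\cdot,y\rangle-\beta$ minorizes $h$ precisely when $h^*(y)\le\beta$. So when $A_k=\mathcal A(h_k)$, exactness is the attained formula for the conjugate of the sum.

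We shall use the following condition.

**(R)** *There is a point $\bar x\in C$ such that every $h_k$ is bounded above on a neighborhood of $\bar x$ relative to $\operatorname{aff}C$.*

Condition (R) is automatic when $C$ is nonempty and finite-dimensional: take the barycenter of a simplex in $C$ of full dimension. It does not ask that the relative interiors of the separate domains meet.

Recall the Moreau-Rockafellar theorem [13, Theorem 20(a)]: proper convex functions form an exact family if they are all finite at some point near which all but one are bounded above.

**LEMMA 1.** *Let $g_1,\dots,g_q$ be proper convex and finite at $\bar x$. Suppose each $g_k$ is bounded above near $\bar x$ relative to $M_k=\operatorname{aff}\operatorname{dom}g_k$. If the $M_k$ are all equal, or are all closed and of finite codimension, then $\mathcal A(\sum g_k)=\sum\mathcal A(g_k)$.*

PROOF. Take $\bar x=0$, put $M=\bigcap M_k$, and let $a\in\mathcal A(\sum g_k)$. The Moreau-Rockafellar theorem on $M$ gives $a|_M=\sum b_k$, with $b_k$ continuous affine and $b_k\le g_k$ on $M$.

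Extend $b_k$ continuously to $M_k$, where it minorizes $g_k+\psi_M$. The same theorem on $M_k$ splits it into a minorant of $g_k$ and a minorant of $\psi_M$. The latter is a nonpositive constant on $M$. Adding this constant to the former and extending to $E$, we obtain $a_k\in\mathcal A(g_k)$ with $a_k=b_k$ on $M$.

Now $a-\sum a_k\in M^\perp$. Under either hypothesis $M^\perp=\sum M_k^\perp$. Since $\mathcal A(g_k)+M_k^\perp=\mathcal A(g_k)$, it follows that $a\in\sum\mathcal A(g_k)$. The reverse inclusion is obvious. ∎

The next lemma is purely algebraic, and its sets may be unbounded.

**LEMMA 2.** *Let $A_k\subset B_k$ ($k\in N$) be nonempty convex sets in a vector space, and let $w$ satisfy $\sum B_k-w\subset\sum A_k$. If $\lambda_k>0$ and $\Lambda=\max\lambda_k$, then*

$$\sum\lambda_kB_k-\Lambda w\subset\sum\lambda_kA_k.$$

PROOF. Fix $b_k\in B_k$. Choose an integer $q\ge1$ with $\tau=\Lambda/q\le\min\lambda_k$, and put $\mu_k^r=\min\{\lambda_k,r\tau\}$. We claim that for $r=0,\dots,q$ there are $a_k\in A_k$ with

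$$\sum\lambda_kb_k-r\tau w=\sum\big[(\lambda_k-\mu_k^r)b_k+\mu_k^ra_k\big].\tag{3.1}$$

This is trivial for $r=0$, and for $r=q$ it is the assertion.

Assume (3.1) for some $r<q$, and put $\rho_k=\mu_k^{r+1}-\mu_k^r\in[0,\tau]$. Then $\rho_kb_k+(\tau-\rho_k)a_k\in\tau B_k$, so there are $a_k'\in A_k$ with

$$\sum\big[\rho_kb_k+(\tau-\rho_k)a_k\big]-\tau w=\sum\tau a_k'.$$

Substitution in (3.1) gives

$$\sum\lambda_kb_k-(r+1)\tau w=\sum\big[(\lambda_k-\mu_k^{r+1})b_k+(\mu_k^{r+1}-\tau)a_k+\tau a_k'\big].$$

Since $\mu_k^{r+1}\ge\tau$, the last two terms in each bracket add up to an element of $\mu_k^{r+1}A_k$. ∎

**PROPOSITION 1.** *Assume (R). If the family $(h_k,A_k)$ is $\delta$-exact and $\lambda_k>0$, then the family $(\lambda_kh_k,\lambda_kA_k)$ is $(\delta\max\lambda_k)$-exact. In particular, exactness does not depend on the positive weights.*

PROOF. Put $B_k=\mathcal A(h_k+\psi_C)\supset A_k$. Lemma 1 gives $\mathcal A(\sum\lambda_kh_k)=\sum\lambda_kB_k$ for every choice of positive weights. The hypothesis therefore reads $\sum B_k-\delta\subset\sum A_k$, and Lemma 2 applies. ∎

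We turn to subfamilies. As many as $2n$ convex sets in $R^n$ may be needed to determine the dimension of an intersection [6]. The following lemma shows that $n+1$ are enough to keep a given point in the relative interior, even if one of the sets is prescribed.

**LEMMA 3.** *Let $K_k$ ($k\in N$) be finitely many convex cones containing $0$, and write $K_T=\bigcap_{k\in T}K_k$. Suppose $K_N$ is a subspace of finite codimension $d$. Then each $k_0\in N$ belongs to a set $T$ such that $|T|\le d+1$ and $K_T$ is a subspace.*

PROOF. Each cone is invariant under translation by $K_N$, so we may pass to the quotient, which has dimension $d$. Call a family containing the index $k_0$ *minimal* if its intersection is a subspace and no proper subfamily containing $k_0$ has this property. It suffices to prove, by induction on $d$, that a minimal family $T$ in dimension $d$ has at most $d+1$ members.

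The case $d=0$ is clear. If $K_T\ne\{0\}$, pass to the quotient by $K_T$ and use induction. Assume then that $K_T=\{0\}$ and $|T|\ge d+2$.

For each $k\in T\setminus\{k_0\}$, minimality supplies a nonzero $x_k\in K_{T\setminus\{k\}}$. These vectors are linearly dependent. Take a minimal dependent subset, indexed by $S$, with $\sum_Sc_kx_k=0$ and all $c_k\neq0$. Split $S$ into $S_+$ and $S_-$ by the sign of $c_k$. The vector

$$\sum_{S_+}c_kx_k=\sum_{S_-}|c_k|x_k$$

lies in $K_l$ for every $l\in T\setminus S_+$ and for every $l\in T\setminus S_-$. Hence it is zero. By the choice of $S$, one of $S_+,S_-$ is empty. The $x_k$, $k\in S$, therefore positively span a subspace $V$ of dimension $|S|-1\ge1$. Moreover

$$V\subset K_l\quad(l\in T\setminus S),\qquad V\cap K_S=\{0\},\tag{3.2}$$

the second relation following from the first and $K_T=\{0\}$.

Let $\pi$ be the quotient map by $V$. Form a new family from the cones $\pi K_l$, $l\in T\setminus S$, and the single further cone $\pi K_S$. For $k_0\in U\subset T\setminus S$, (3.2) gives

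$$\bigcap_U\pi K_l=\pi K_U,\qquad \pi K_S\cap\bigcap_U\pi K_l=\pi K_{U\cup S}.$$

In particular, the new family has intersection $\{0\}$.

If $\pi K_U$ is a subspace, so is its preimage $K_U$. Suppose $\pi K_{U\cup S}$ is a subspace. For $x\in K_{U\cup S}$ there is then $x'\in K_{U\cup S}$ with $x+x'\in V$. By (3.2), $x'=-x$, so $K_{U\cup S}$ is a subspace. Thus the new family inherits minimality from $T$. By induction,

$$|T|-|S|+1\le d-(|S|-1)+1.$$

This contradicts $|T|\ge d+2$. ∎

**LEMMA 4.** *Let $h_k$ ($k\in N$) be convex functions, the value $-\infty$ being allowed, which satisfy (R) at $\bar x$. Suppose $\operatorname{aff}C$ is closed and of finite codimension $d$. Then each index belongs to a set $T$ with $|T|\le d+1$ such that the subfamily $T$ satisfies (R) at the same $\bar x$, and $\operatorname{aff}C_T$ is closed and of finite codimension.*

PROOF. Take $\bar x=0$, $M=\operatorname{aff}C$ and $K_k=R_+\operatorname{dom}h_k$. By convexity $K_T=R_+C_T$, and by (R) $K_N=M$. Choose $T$ by Lemma 3.

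Then $\operatorname{aff}C_T=K_T=M\oplus F$ with $F$ finite-dimensional. Since $M$ is closed, this sum is closed and topologically direct. The set $C_T$ contains a polytope $W$ which is a neighborhood of $0$ in $F$. Each $h_k$, $k\in T$, is bounded above on $W$ and on a neighborhood $U$ of $0$ in $M$. It is therefore bounded above on $(U+W)/2$, which is a neighborhood of $0$ in $K_T$. ∎

**PROPOSITION 2.** *Assume (R), and suppose $\operatorname{aff}C$ is closed and of finite codimension $d$. (For $E=R^n$ this requires only $C\ne\varnothing$, and $d\le n$.) If every subfamily of at most $d+1$ blocks is $\delta$-exact, then the whole family is $|N|\delta$-exact. In particular, it is exact if those subfamilies are.*

PROOF. For each $k$ choose $T_k\ni k$ by Lemma 4. Let $m_l\ge1$ be the number of indices $k$ with $l\in T_k$. Then

$$\sum_Nh_l=\sum_Ng_k,\qquad g_k=\sum_{l\in T_k}m_l^{-1}h_l.\tag{3.3}$$

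The $g_k$ satisfy the hypotheses of Lemma 1 at $\bar x$. Proposition 1, applied to $T_k$, gives $\mathcal A(g_k)-\delta\subset\sum_{l\in T_k}m_l^{-1}A_l$. Hence

$$\mathcal A\Big(\sum h_l\Big)-|N|\delta=\sum_k\big(\mathcal A(g_k)-\delta\big)\subset\sum_k\sum_{l\in T_k}m_l^{-1}A_l=\sum_lA_l,$$

the last equality by convexity of the $A_l$. ∎

If attainment is not required and the functions are closed, one member can be saved.

**COROLLARY 2A.** *Consider finitely many closed proper convex functions on $R^n$ with a common point of finiteness. If the conjugate of the sum equals the infimal convolution of the conjugates for every subfamily of at most $n$ members, the same holds for the whole family. In particular, finitely many nonempty closed convex sets in $R^n$ have a closed sum whenever every $n$ or fewer of them do.*

PROOF. If $\dim C\ge1$, apply Proposition 2 for every $\delta>0$. If $C$ is a point, the conjugate of the sum is finite everywhere. It is the closure of the infimal convolution [12, Theorem 16.4], so the two coincide. For the last assertion take support functions. ∎

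For $n\ge2$ the number $n$ cannot be lowered. Take the indicators of the halfspaces $q_i\le0$, $1\le i\le n-1$, together with $-\sqrt{p\sum q_i}$ on the set $p\ge0$, $\sum q_i\ge0$. The domains in any proper subfamily have a common interior point. The sum of all $n$ functions vanishes on its domain. But every affine minorant of the last function has a negative coefficient of $p$, so the infimal convolution of the conjugates is $+\infty$ at $0$.

## 4. Kuhn-Tucker vectors in the general model

Let $E=\operatorname{span}P$ and $N=\{0\}\cup I\cup J\cup\{c\}$, where the index $c$ stands for the cone. On $E$ define

$$h_0(x)=f_0(x_0),\quad h_i(x)=\psi_{\{f_i\le0\}}(x_i),\quad h_j(x)=\inf_{\xi\ge0}\sigma_j(x_j,\xi),\quad h_c=\psi_P.$$

Their common domain $C$ is the set of $x$ occurring in feasible points of (P). A sum of these functions is understood to be $+\infty$ whenever one of its terms is.

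For $T\subset N$ and a continuous linear functional $v$, the *subprogram* $T$ with linear term $v$ is

$$\min\Big\{\sum_{k\in T}h_k(x)-\langle x,v\rangle\ \Big|\ x\in E\Big\}.\tag{4.1}$$

Its dual is obtained from (D) as follows. For each omitted function, set $y_k=0$ and delete the corresponding term or constraint. Replace $y\in P^*$ by $y-v\in P^*$ if $c\in T$, and by $y-v\in E^\perp$ otherwise.

Call the subprogram *exact* if it has a Kuhn-Tucker vector for every $v$ at which its value is finite. Its *worst gap* is the supremum of the duality gaps over those $v$, or zero if there are none.

**PROPOSITION 3.** *Suppose (P) is feasible and $P$ has finite dimension $n$, and put $d=n-\dim C$. More generally, suppose the $h_k$ satisfy (R) and $\operatorname{aff}C$ is closed in $E$ with finite codimension $d$.*

(a) *If all subprograms with at most $d+1$ blocks are exact, then (P) is exact. In particular, (P) has a Kuhn-Tucker vector if its value is finite.*

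(b) *If all such subprograms have worst gap at most $\delta<\infty$, then (P) has worst gap at most $|N|\delta$.*

PROOF. Define convex sets of affine functions on $E$ by

$$\begin{aligned}
A_0&=\{\langle x_0,y_0\rangle-\beta\mid f_0^*(y_0)\le\beta\},\\
A_i&=\{\langle x_i,y_i\rangle-\beta\mid(\eta_if_i)^*(y_i)\le\beta\text{ for some }\eta_i\ge0\},\\
A_j&=\{\langle x_j,y_j\rangle-\beta\mid f_j^*(y_j)\le0\le\beta\},\\
A_c&=\{-\langle x,z\rangle-\beta\mid z\in P^*,\ \beta\ge0\}.
\end{aligned}$$

Then $A_k\subset\mathcal A(h_k)$. Every continuous affine function on $E$ has the form $\langle\cdot,v\rangle+\alpha$. It minorizes $\sum_Th_k$ exactly when the value of (4.1) is at least $\alpha$. Since $P^*+E^\perp=P^*$, it belongs to $\sum_TA_k$ exactly when the dual of (4.1) has a feasible point of value at least $\alpha$.

We may assume that the full program has finite value for some $v$, so that all $h_k(\bar x)$ are finite. Given $k$, choose $T\ni k$ by Lemma 4. The convex function $\sum_Th_l$ is finite at $\bar x$ and bounded above near $\bar x$ relative to the affine hull of its domain. It therefore has a continuous affine minorant. So the subprogram $T$ has finite value for some $v$, and under either hypothesis its dual is then feasible. Thus $A_k\ne\varnothing$ and $h_k$ is proper.

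The pairs $(h_k,A_k)$ are consequently blocks in the sense of §3. Part (a) is Proposition 2 with $\delta=0$. Part (b) follows by applying that proposition with every $\delta'>\delta$. ∎

When $P$ is finite-dimensional, the same argument applies to each subprogram, whose codimension is at most $d$. The hypothesis of (a) is then necessary and sufficient for all subprograms to be exact.

McLinden's criterion rests on [12, Theorem 20.1]: proper convex functions on $R^n$ form an exact family if some point lies in the domains of the polyhedral ones and in the relative interiors of the domains of the others. His hypothesis survives the omission of blocks and the addition of linear terms, so it implies that of (a). The converse fails.

EXAMPLE 1. Let $\kappa$ be the support function of $\Pi=\{(s,t)\mid t\le-s^2/4\}$. Thus $\kappa(p,q)=p^2/q$ for $q>0$, $\kappa(0,0)=0$, and $\kappa=+\infty$ elsewhere. Consider $(\mathrm P_0)$ with $f_0=\kappa$ and $f_1=|q|$. The only feasible point is the origin, which is not in $\operatorname{ri}\operatorname{dom}\kappa$, so [9, Proposition 6] does not apply. Nevertheless all subprograms are exact. For the full program this is because $\Pi+(\{0\}\times R)=R^2$, and for the others it is immediate.

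The next example shows that $d+1$ cannot be replaced by $d$.

EXAMPLE 2. Let $1\le d\le n$. Consider $(\mathrm P_0)$ on $R^n$ with $f_i(p)=p_i$ for $1\le i\le d$, and with $f_0(p)=-\sqrt{p_1+\dots+p_d}$ on its natural domain. The feasible set has codimension $d$. A subprogram with at most $d$ blocks omits $f_0$ or some $f_i$, and is exact by [12, Theorem 20.1]. The full program has value $0$. A Kuhn-Tucker vector would give $f_0+\sum\eta_if_i\ge0$, which fails at $(t,0,\dots,0)$ for small $t>0$.

## 5. Ordinary programming: the projection onto the Lagrangian model

Consider $(\mathrm P_0)$ with $|I|=m\ge1$. Here $C_i=\operatorname{dom}f_i$, the set $C$ is the common domain of $f_0$ and the $f_i$, and (R) refers to these functions. In finite dimensions (R) is just McLinden's standing assumption $C\ne\varnothing$.

Let $\Omega$ be the set of $\eta\ge0$ satisfying (2.1). Write $\operatorname{supp}\eta=\{i\mid\eta_i>0\}$, let $e_i$ be the unit vectors, and measure the failure of the projection identity by

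$$\gamma(\eta)=\sup\{S_\eta(v)-L_\eta^*(v)\mid L_\eta^*(v)<\infty\}.$$

**PROPOSITION 4.** *Assume (R).*

(a) *There is a family $\mathcal U$ of subsets of $I$, closed under pairwise unions, such that $\Omega=\{\eta\ge0\mid\operatorname{supp}\eta\in\mathcal U\}$.*

(b) *If $\eta\ge0$ and $s=\sum\eta_i>0$, then*

$$\gamma(\eta)\le\max\{1,1/s\}\sum_{i\in\operatorname{supp}\eta}\eta_i\,\gamma(e_i).$$

PROOF. Put $\Sigma(\eta)=\mathcal A(f_0)+\sum_I\mathcal A(\eta_if_i)$. Then $\eta\in\Omega$ means $\mathcal A(L_\eta)\subset\Sigma(\eta)$. The family $\{f_0,\eta_if_i\}$ has common domain $C$ and satisfies (R) for every $\eta\ge0$. Two multipliers with the same support give families differing only by positive weights. By Proposition 1, membership in $\Omega$ therefore depends only on the support.

Let $\eta,\eta'\in\Omega$ and $\zeta=(\eta+\eta')/2$. Since $L_\zeta=(L_\eta+L_{\eta'})/2$, Lemma 1 gives

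$$\mathcal A(L_\zeta)=\tfrac12\mathcal A(L_\eta)+\tfrac12\mathcal A(L_{\eta'})\subset\tfrac12\Sigma(\eta)+\tfrac12\Sigma(\eta')\subset\Sigma(\zeta).$$

So $\zeta\in\Omega$, and its support is the union of the two supports. This proves (a).

For (b), assume the right side is finite and take $\delta_i>\gamma(e_i)$ for $i\in\operatorname{supp}\eta$. Write

$$L_\eta=\sum_{i\in\operatorname{supp}\eta}g_i,\qquad g_i=\frac{\eta_i}{s}f_0+\eta_if_i+\sum_{l\in I\setminus\{i\}}\psi_{C_l}.\tag{5.1}$$

The terms of $g_i$ are those of $L_{e_i}$, with weight $\eta_i$ on $f_i$ and weight $\eta_i/s$ on the others. By Proposition 1 they form an $\varepsilon_i$-exact family, where $\varepsilon_i=\max\{1,1/s\}\eta_i\delta_i$.

Split a minorant of $L_\eta$ among the $g_i$ by Lemma 1. Lower the $i$th piece by $\varepsilon_i$ and split it among the terms of $g_i$. Collecting terms by means of $\mathcal A(\eta_lf_l)+\mathcal A(\psi_{C_l})\subset\mathcal A(\eta_lf_l)$, we obtain $\mathcal A(L_\eta)-\sum\varepsilon_i\subset\Sigma(\eta)$. Thus $\gamma(\eta)\le\sum\varepsilon_i$. Now let $\delta_i\downarrow\gamma(e_i)$. ∎

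**COROLLARY 4A (PROJECTION THEOREM).** *Assume (R). The identity $S_\eta=L_\eta^*$ holds for all $\eta\ge0$ if and only if it holds for $\eta=0,e_1,\dots,e_m$. The same is true of (2.1).*

*If (2.1) holds at these $m+1$ points, then (D) and $(\mathrm D_0)$ have the same value. Moreover, the optimal solutions and Kuhn-Tucker vectors of the Lagrangian dual are exactly the $\eta$-components of those of the symmetrized dual.*

PROOF. The first assertion follows from Proposition 4(b). The second follows from 4(a), since a union-closed family containing $\varnothing$ and all singletons contains every subset. The rest is (2.1) at $v=0$. ∎

McLinden also uses a variant, [9, (5.8)], which requires exactness for every $\eta\ge0$ after the terms with $\eta_i=0$ have been deleted. It too reduces to finitely many unweighted tests.

**COROLLARY 4B.** (a) *Assume (R) and $\operatorname{dom}f_0\subset C_i$ for all $i$. Then the variant holds if and only if each pair $\{f_0,f_i\}$ is exact.*

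(b) *Assume $X_0=R^n$ and $C\ne\varnothing$. Then the variant holds if and only if $\{f_0\}\cup\{f_i\mid i\in T\}$ is exact whenever $|T|\le n+1$.*

PROOF. In (a), $f_0+\psi_{C_i}=f_0$ and $\mathcal A(f_0)+\mathcal A(\psi_{C_i})=\mathcal A(f_0)$. Deleting the terms with $\eta_i=0$ therefore changes nothing, and Corollary 4A applies.

In (b), necessity is clear. For sufficiency, consider the blocks $(f_0+f_i,\ \mathcal A(f_0)+\mathcal A(f_i))$ for $i\in\operatorname{supp}\eta\neq\varnothing$. Any $n+1$ or fewer of them form an exact family, by the hypothesis and Proposition 1. By Proposition 2 so do all of them. A second use of Proposition 1 changes the weights to $(1,\eta)$. ∎

Proposition 4(a) is a complete description of $\Omega$.

**PROPOSITION 5.** *Every family $\mathcal U$ of subsets of $I$ closed under pairwise unions arises from closed proper convex functions on a finite-dimensional space with $C\ne\varnothing$. Hence a set of multipliers is a sufficient test for (2.1), for all finite-dimensional data, if and only if it contains $0$ and a positive multiple of every $e_i$.*

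PROOF. We construct two kinds of data on $R^2$, with coordinates $(p,q)$.

*Data failing only at $\eta=0$.* Let $f_0=\psi_{\{q=0\}}$, and let every $f_i$ be the function $\kappa$ of Example 1. Then $L_\eta=\psi_{\{0\}}$, so $L_\eta^*\equiv0$. The conjugates of the terms are the indicators of $\{0\}\times R$, of $\eta_i\Pi$ when $\eta_i>0$, and of $\{0\}\times R_-$ when $\eta_i=0$. These sets add up to $R^2$ exactly when $\eta\ne0$.

*Data failing exactly when $i\in\operatorname{supp}\eta\subset S$*, for given $i\in S\subset I$. Let $f_0$ be the indicator of $C=[0,1]\times\{0\}$. Let $f_l=0$ for $l\in S\setminus\{i\}$, and let $f_l=-\sqrt p$, with domain $p\ge0$, for $l\notin S$. Finally let

$$f_i(p,q)=\sup_{0<t\le1}\,(2tp-t^2-q/t).$$

On $C$ we have $f_i=p^2$, and $(2p,-1/p)\in\partial f_i(p,0)$ for $0<p\le1$. On the other hand $f_i(0,q)\le-q^{2/3}$ for $q>0$, so $\partial f_i(0,0)=\varnothing$.

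Since $L_\eta$ is continuous on the compact set $C$, every $v$ is a subgradient of $L_\eta$ at some point of $C$. Thus (2.1) is equivalent to the subdifferential sum rule for $L_\eta$ at all points of $C$.

Suppose $p>0$, or $p=0$ and $\operatorname{supp}\eta\subset S\setminus\{i\}$. Each term $\eta_lf_l$ then has a subgradient at $(p,0)$ whose first coordinate is its derivative along $C$. The normal cone $\partial f_0(p,0)$ contains the vertical axis, so the rule holds. At the origin, if $\operatorname{supp}\eta\not\subset S$, then $\partial L_\eta$ is empty and the rule again holds. In the remaining case $0\in\partial L_\eta(0,0)$ while $\partial f_i(0,0)=\varnothing$, and the rule fails.

Now let $S\notin\mathcal U$ be nonempty. The union of the members of $\mathcal U$ contained in $S$ is not $S$. Choose $i\in S$ outside it. The second construction then fails at the support $S$ and at no support in $\mathcal U$. If $\varnothing\notin\mathcal U$, use the first construction as well.

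Add the corresponding functions from all these constructions in separate variables. Both $L_\eta^*$ and $S_\eta$ separate accordingly, and each summand of $L_\eta^*$ is proper. So (2.1) holds exactly when it holds for every summand, that is, when $\operatorname{supp}\eta\in\mathcal U$.

For the last assertion, sufficiency follows from Proposition 4(a). For necessity, note that deleting $\varnothing$, or one singleton, from the family of all subsets leaves a union-closed family. ∎

Condition (R) cannot be dropped, even for one constraint and closed functions on a Hilbert space.

EXAMPLE 3. Let $X$ and $Y$ be the Hilbert spaces of sequences, indexed by $k\ge0$, with $\sum(k+1)^{-2}x_k^2<\infty$ and $\sum(k+1)^2y_k^2<\infty$ respectively. Pair them by $\sum x_ky_k$. Then $\ell^\infty\subset X$ and $Y\subset\ell^1$. Define closed sublinear functions on $X$ by

$$f_0(x)=\sup_{k\ge1}\big(\tfrac12x_{k-1}-x_k\big),\qquad f_1(x)=\sup_{k\ge0}x_k.$$

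We show that (2.1) holds for $\eta=0$ and for all $\eta>\frac12$, although $(\mathrm D_0)$ has value $0$ and (D) is infeasible.

Let $u_k$ be the unit sequences. Let $\Delta$ be the set of probability vectors in $\ell^1$, and $\Delta_0=\{\alpha\in\Delta\mid\alpha_0=0\}$. Put $(Q\alpha)_k=\frac12\alpha_{k+1}-\alpha_k$. The backward shift has norm at most $1$ on $\ell^1$ and on $Y$, so $Q$ is an automorphism of both spaces.

On $\ell^\infty$, $f_0$ and $f_1$ are the support functions of the closed convex sets $Q\Delta_0$ and $\Delta$ in $\ell^1$. Elements of $D_0=Q(\Delta_0\cap Y)$ and $D_1=\Delta\cap Y$ minorize $f_0$ and $f_1$, respectively, on all of $X$. Hence $f_0^*=\psi_{D_0}$ and $f_1^*=\psi_{D_1}$. Likewise $L_\eta^*$ is an indicator, and restriction to $\ell^\infty$ shows that its domain lies in the $\ell^1$-closure of $Q\Delta_0+\eta\Delta$. This proves (2.1) for $\eta=0$.

For $v\in\ell^1$, let $\alpha^v$ be the unique solution in $\ell^1$ of

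$$\alpha_k=\max\{0,\tfrac12\alpha_{k+1}-v_k\}\qquad(k\ge0).$$

The right side is an order-preserving contraction. So $\alpha^v$ depends continuously on $v$, lies in $Y$ when $v$ does, and is the least nonnegative solution of $Q\alpha\le v$ in $\ell^1$. On $Q\Delta_0+\eta\Delta$, and therefore on its closure,

$$\alpha^v_0=0,\qquad\sum\alpha_k^v\le1,\qquad\sum v_k=\eta-\tfrac12.$$

Let $\eta>\frac12$ and $v\in\operatorname{dom}L_\eta^*$. Then $b=v-Q\alpha^v\ge0$ has sum $\eta-\frac12+\frac12\sum\alpha^v_k>0$. Choose $r$ with $b_r>0$. For $t>r$ put $z^t=\sum_{k=r+1}^t2^{k-r}u_k$, so that

$$Qz^t=u_r-2^{t-r}u_t.$$

For large $t$ there is $\varepsilon\in[0,b_r]$ such that $\alpha=\alpha^v+\varepsilon z^t$ has sum $1$. Then $\alpha\in\Delta_0\cap Y$, and $v-Q\alpha$ is nonnegative with sum $\eta$. Thus $v\in D_0+\eta D_1$, which proves (2.1).

Next take $r=0$ and $\varepsilon_t=(2^{t+1}-2)^{-1}$. The vectors

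$$Q(\varepsilon_tz^t)+\tfrac12u_t=\varepsilon_t(u_0-u_t)$$

lie in $D_0+\frac12D_1$ and tend to $0$ in $Y$. Hence $L_{1/2}\ge0$, and $(\mathrm P_0)$ and $(\mathrm D_0)$ both have value $0$. A feasible point of (D) would give $\alpha\in\Delta_0$ with $Q\alpha\le0$. But then $\alpha_0=0$ and $\alpha_{k+1}\le2\alpha_k$, forcing $\alpha=0$. So (D) is infeasible.

After $f_1$ is multiplied by a large constant, (2.1) holds on any prescribed finite set of multipliers, while the two dual values still differ.

## 6. The extremality conditions

The Kuhn-Tucker conditions use the sum rule at a single point, and the arguments of §3 can be localized there.

**PROPOSITION 6.** *Let proper convex functions $h_k$ ($k\in N$) satisfy (R), and let $x\in C$. Consider the rule*

$$\partial\Big(\sum h_k\Big)(x)=\sum\partial h_k(x).\tag{6.1}$$

(a) *If (6.1) holds, it continues to hold when the $h_k$ are given positive weights.*

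(b) *If $\operatorname{aff}C$ is closed with finite codimension $d$, and (6.1) holds for all subfamilies of at most $d+1$ members, then it holds for the whole family.*

PROOF. If a minorant of a sum touches it at $x$ and is split among the terms, each piece touches its term at $x$. So the functions of Lemma 1 satisfy the subdifferential sum rule throughout their common domain. With $B_k=\partial(h_k+\psi_C)(x)$, this gives $\partial(\sum\lambda_kh_k)(x)=\sum\lambda_kB_k$.

If some $B_k$ is empty, so is its subset $A_k=\partial h_k(x)$, and both sides of the weighted rule are empty. Otherwise (6.1) says $\sum A_k=\sum B_k\ne\varnothing$, and Lemma 2 with $w=0$ proves (a).

For (b), apply the sum rule to the $g_k$ in (3.3). Apply (a) to each $g_k$, and collect terms using the convexity of subdifferentials. ∎

**COROLLARY 6A (KUHN-TUCKER CONDITIONS).** *For $(\mathrm P_0)$ assume (R) and $\operatorname{dom}f_0\subset C_i$ for all $i$. Let $x$ be a solution and $\eta$ a Lagrangian Kuhn-Tucker vector. If $\partial(f_0+f_i)(x)=\partial f_0(x)+\partial f_i(x)$ for each $i\in\operatorname{supp}\eta$, then*

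$$0\in\partial f_0(x)+\sum_{i\in\operatorname{supp}\eta}\eta_i\,\partial f_i(x).$$

PROOF. We have $f_0(x)=\inf L_\eta\le L_\eta(x)\le f_0(x)$, so $0\in\partial L_\eta(x)$. If $\eta=0$, then $L_\eta=f_0$. Otherwise apply Lemma 1 to (5.1), and Proposition 6(a) to each pair $\{f_0,f_i\}$. ∎

The corresponding statement in [9, Proposition 10(b)] assumes the global sum formula for every multiplier. In finite dimensions the method extends beyond subdifferentials.

**PROPOSITION 7.** *Let $\Gamma_k$ ($k\in N$) be finitely many maximal monotone operators on $R^n$.*

(a) *If $\sum\Gamma_k$ is maximal monotone, so is $\sum\lambda_k\Gamma_k$ for all $\lambda_k>0$.*

(b) *If every subfamily of at most $n+1$ members has a maximal monotone sum, so does the whole family.*

PROOF. We use the following facts from [14, Chapter 12]. Every monotone operator has a maximal extension. A maximal monotone operator has convex values and everywhere defined resolvents, and its domain lies between a convex set and the closure of that set. A finite sum of maximal monotone operators is maximal if the relative interiors of the domains meet.

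(a) Let $D=\bigcap\operatorname{dom}\Gamma_k$ and $M=\operatorname{aff}D$. Let $\tilde\Gamma_k$ be a maximal extension of $\Gamma_k+\partial\psi_M$. Its values on $D$ contain translates of the normal space of $M$, so monotonicity forces $D\subset\operatorname{dom}\tilde\Gamma_k\subset M$. The set $D$ is the domain of a maximal operator, so it has interior points relative to $M$. Thus $\sum\lambda_k\tilde\Gamma_k$ is maximal.

Maximality of $\sum\Gamma_k$ gives $\sum\tilde\Gamma_k=\sum\Gamma_k$. In particular the common domain of the $\tilde\Gamma_k$ is $D$. Lemma 2, applied at each $x\in D$, now gives $\sum\lambda_k\tilde\Gamma_k=\sum\lambda_k\Gamma_k$.

(b) Put $C_k=\operatorname{conv}\operatorname{dom}\Gamma_k$. These sets have a common point by Helly's theorem. Lemma 4, applied to their indicators, gives $\bar x$ and sets $T_k\ni k$ with $|T_k|\le n+1$ and $\bar x\in\operatorname{ri}C_{T_k}$. With $m_l$ as in (3.3), the operators $G_k=\sum_{l\in T_k}m_l^{-1}\Gamma_l$ are maximal by (a). By convexity of values, $\sum G_k=\sum\Gamma_k$. It suffices to show that $\operatorname{dom}G_k$ is dense in $C_{T_k}$, for then $\bar x\in\operatorname{ri}\operatorname{dom}G_k$ for all $k$.

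Let $x\in C_{T_k}$. For $l\in T_k$, write $x$ as a convex combination of points of $\operatorname{dom}\Gamma_l$ and average the corresponding monotonicity inequalities. This gives a constant $c$ such that

$$\langle w,x-u\rangle\le c\,(1+|x-u|)\qquad\text{whenever }w\in\Gamma_l(u).$$

Summing over $l$, we get the same inequality for $G_k$ with another constant $c'$. For $t>0$ choose $u_t$ with $(x-u_t)/t\in G_k(u_t)$. Then $|x-u_t|^2\le tc'(1+|x-u_t|)$, so $u_t\to x$ as $t\downarrow0$. ∎
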